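\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of the Kimeldorf-Wahba correspondence for constrained interpolation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\\
Bay, Grammont and Maatouk proved that the Maximum \textit{A Posteriori} (MAP) estimator of a discretized Gaussian process, given exact data and convex constraints, converges uniformly to the constrained interpolant of least norm in the Reproducing Kernel Hilbert Space (RKHS) of the process. We give a short, self-contained proof of their theorem. The discrete problem is compared with the original one in which the constraints are enforced only up to a small uniform error. Convergence then follows from the Hilbert projection inequality. The proof needs no compactness argument and no characterization of the RKHS. The subdivisions need not be nested and need not contain the data points.

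\bigskip
\noindent\textbf{Keywords: constrained interpolation; Gaussian process; posterior mode; RKHS; projection onto a convex set}

\section{Introduction}\label{intro}

Suppose that an unknown function on $X=[0,1]$ is to be recovered from its exact values $\boldsymbol y=(y_1,\ldots,y_n)^\top$ at distinct points $x^{(1)},\ldots,x^{(n)}$. Let $E=\mathcal C^0(X)$, with the supremum norm, and put
\[
Sf:=\big(f(x^{(1)}),\ldots,f(x^{(n)})\big)^\top,\qquad I:=\{f\in E:\ Sf=\boldsymbol y\}.
\]
The prior is a centered Gaussian process $Y$ with continuous paths. Its covariance $K$ is continuous and strictly positive definite. The RKHS $H$ of $K$ is contained in $E$, and the reproducing property gives
\begin{equation}\label{embed}
\|h\|_E\le\kappa\|h\|_H,\qquad \kappa:=\max_{x\in X}K(x,x)^{1/2}.
\end{equation}
Write $\boldsymbol k=(K(\cdot,x^{(i)}))_{i\le n}$ and $\mathbb K=(K(x^{(i)},x^{(j)}))_{i,j\le n}$. By the correspondence of Kimeldorf and Wahba \cite{KW}, the function $\boldsymbol k^\top\mathbb K^{-1}\boldsymbol y$ is both the posterior mean of $Y$ and the interpolant of least norm in $H$.

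Shape information, such as bounds, monotonicity or convexity, is described by a closed convex subset $C$ of $E$. (A pointwise closed convex subset of $\mathbb R^X$, as in \cite{BGM16}, is covered by intersecting it with $E$.) The deterministic problem becomes
\begin{equation}\label{P}\tag{$P$}
\min_{h\in H\cap C\cap I}\|h\|_H^2 .
\end{equation}
Recall the projection theorem: a nonempty closed convex subset $A$ of a Hilbert space has a unique element $w$ of least norm, and $(w,h-w)\ge0$ for all $h\in A$. Equivalently,
\begin{equation}\label{proj}
\|h-w\|^2\le\|h\|^2-\|w\|^2,\qquad h\in A .
\end{equation}
In particular, \eqref{P} has a unique solution $h_{opt}$ whenever it is feasible.

Bay, Grammont and Maatouk \cite[Theorem~2 of the arXiv version]{BGM16} showed that $h_{opt}$ is the uniform limit of the posterior modes of piecewise linear approximations of $Y$. Their proof first characterizes $H$ by a monotone sequence of discrete norms, using a block matrix inequality and weak compactness. It then uses a uniform embedding of the discrete spaces in $E$, a second weak compactness argument, and a double limit along the nested subdivisions. It assumes that the data points are eventually knots, and refers to \cite{BGM17} for the general case. Bay and Grammont \cite{BG} follow the same scheme for noisy data. Non-dense knots are treated in \cite{BLR}, and error bounds for noisy data are given in \cite{GBL}.

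The purpose of this note is to prove the general case directly. The idea is that the kernel interpolant of the discrete solution is feasible for \eqref{P} up to a small uniform error. We therefore compare it, by \eqref{proj}, with the solution of \eqref{P} relaxed by exactly that error. The same inequality shows that the relaxed solutions tend to $h_{opt}$.

The ingredients are known, and only their assembly into a shorter proof is claimed here. The kernel interpolant of the discrete solution is already used in \cite{BGM16,BG}, and a H\"older version of the estimate \eqref{error} is in \cite{GBL}. Our first step perturbs an interior interpolant and then slides it towards $h_{opt}$. This is the usual way to exploit a Slater condition and, as far as we recall, it is also the plan followed in \cite{BGM17}. The study of almost feasible minimizing sequences goes back to Levitin and Polyak \cite{LP}. Lemma~\ref{nested} is a classical special case of the convergence of projections onto varying convex sets (see \cite{Mosco}). All of these ingredients are proved below in the form needed.

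Section~\ref{finite} identifies the posterior mode in finite dimension. Section~\ref{main} contains the theorem and its proof. Section~\ref{example} works out an example in which the data point is never a knot.

\section{The correspondence in finite dimension}\label{finite}

Let $Z=\sum_{j=1}^m\xi_j\phi_j$, where $\phi_1,\ldots,\phi_m\in E$ are linearly independent and $\boldsymbol\xi\sim\mathcal N(0,\Gamma)$ with $\Gamma$ invertible. Equip the span $V$ of the $\phi_j$ with the Hilbert norm defined by $\|\sum_jc_j\phi_j\|_V^2=c^\top\Gamma^{-1}c$. The following fact is essentially \cite[Proposition~1]{BGM16}.

\begin{prop}\label{mode}
Assume that $S(V)=\mathbb R^n$ and that the interior of $V\cap C$ in $V$ meets $I$. Then the law of $Z$ given $SZ=\boldsymbol y$ and $Z\in C$ has the density
\[
L_{pos}(h)=k^{-1}\,\mathbf 1_{V\cap C\cap I}(h)\exp\big(-\tfrac12\|h\|_V^2\big),\qquad 0<k<\infty,
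\]
with respect to Lebesgue measure on the affine space $V\cap I$. The unique maximizer of $L_{pos}$ is the element of least norm of $V\cap C\cap I$.
\end{prop}

\begin{proof}
By the definition of the norm, $Z$ has a density on $V$ proportional to $\exp(-\frac12\|h\|_V^2)$. Conditioning on the linear observation $SZ=\boldsymbol y$ restricts this function to $V\cap I$, and conditioning on $Z\in C$ multiplies it by $\mathbf 1_C$. The integral $k$ of the result is finite. It is positive because $C$ contains a nonempty relatively open subset of $V\cap I$. Finally, $L_{pos}$ vanishes outside the closed convex set $V\cap C\cap I$, and on that set it is a positive, strictly decreasing function of $\|h\|_V$.
\end{proof}

\section{The main result}\label{main}

\subsection{Discretization of the process}

For each $N$, take knots $0=t_{N,0}<\cdots<t_{N,N}=1$ whose mesh $\delta_N$ tends to $0$. Let $H_N$ be the space of continuous functions that are affine between consecutive knots. For $f\in E$, let $c_f$ be the vector of its values at the knots, and let $\pi_Nf$ be the element of $H_N$ with those values.

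The process $Y^N:=\pi_NY$ is of the type considered in Section~\ref{finite}. The basis consists of the hat functions, the covariance matrix is $\Gamma_N=(K(t_{N,i},t_{N,j}))_{i,j}$, and the norm is
\[
\|v\|_{H_N}^2=c_v^\top\Gamma_N^{-1}c_v,\qquad v\in H_N .
\]
We return from $H_N$ to $H$ by kernel interpolation at the knots, that is, by the linear map
\[
\rho_Nv:=\sum_{j=0}^N(\Gamma_N^{-1}c_v)_j\,K(\cdot,t_{N,j}).
\]

\begin{prop}\label{transfer}
There are numbers $\varepsilon_N\to0$ such that, for all $v\in H_N$ and $h\in H$,
\begin{gather}
\pi_N\rho_Nv=v,\qquad \|\rho_Nv\|_H=\|v\|_{H_N},\qquad \|\pi_Nh\|_{H_N}\le\|h\|_H,\label{lift}\\
\|\pi_Nh-h\|_E\le\varepsilon_N\|h\|_H.\label{error}
\end{gather}
\end{prop}

\begin{proof}
The function $\rho_Nv$ has values $\Gamma_N\Gamma_N^{-1}c_v=c_v$ at the knots, and squared norm $c_v^\top\Gamma_N^{-1}\Gamma_N\Gamma_N^{-1}c_v=\|v\|_{H_N}^2$. If $v=\pi_Nh$, then $h-\rho_Nv$ vanishes at the knots, so it is orthogonal to $\rho_Nv$, and $\|\rho_Nv\|_H\le\|h\|_H$. This proves \eqref{lift}.

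Next, $\pi_Nh(x)-h(x)$ is a convex combination of two differences $h(t)-h(x)=(h,K(\cdot,t)-K(\cdot,x))_H$ with $|t-x|\le\delta_N$. So \eqref{error} holds with
\[
\varepsilon_N^2:=\max_{|t-x|\le\delta_N}\big(K(t,t)-2K(t,x)+K(x,x)\big),
\]
which tends to $0$ because $K$ is uniformly continuous.
\end{proof}

\subsection{Passage to the limit}

Let $\Omega$ denote the interior of $H\cap C$ in the Hilbert space $H$.

\begin{thm}[Bay, Grammont and Maatouk]\label{theorem}
Assume that
\[
\mathrm{(H1)}\quad \Omega\cap I\ne\varnothing,\qquad\qquad
\mathrm{(H2)}\quad \pi_N(C)\subset C\ \text{ for all }N.
\]
Then, for all large $N$, the problem
\begin{equation}\label{PN}\tag{$P_N$}
\min_{h\in H_N\cap C\cap I}\|h\|_{H_N}^2
\end{equation}
has a unique solution $h_{opt,N}$, and $h_{opt,N}\to h_{opt}$ in $E$. Moreover, for all large $N$, the law of $Y^N$ given $Y^N\in C\cap I$ has the density
\[
L^N_{pos}(h)=k_N^{-1}\,\mathbf 1_{H_N\cap C\cap I}(h)\exp\big(-\tfrac12\|h\|_{H_N}^2\big),\qquad 0<k_N<\infty,
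\]
and its unique maximizer, the MAP estimator $\hat y_N$, equals $h_{opt,N}$. Hence $\hat y_N\to h_{opt}$ in $E$.
\end{thm}

\begin{proof}
\emph{Step 1: existence and a norm bound.}
Fix $g\in\Omega\cap I$. Let $\mathbb K_N$ be the $n\times n$ matrix of the map $a\mapsto S\pi_N(\boldsymbol k^\top a)$. By \eqref{error}, $\mathbb K_N$ tends to the invertible matrix $\mathbb K$, and $S\pi_Ng\to\boldsymbol y$. Therefore
\[
g_N:=g+\boldsymbol k^\top\mathbb K_N^{-1}(\boldsymbol y-S\pi_Ng)
\]
is defined for large $N$, satisfies $S\pi_Ng_N=\boldsymbol y$, and tends to $g$ in $H$. Eventually $g_N\in\Omega$, and then $\pi_Ng_N\in H_N\cap C\cap I$ by (H2). This closed convex set is thus nonempty, so \eqref{PN} has a unique solution. By \eqref{lift},
\[
\|h_{opt,N}\|_{H_N}\le\|\pi_Ng_N\|_{H_N}\le\|g_N\|_H\longrightarrow\|g\|_H .
\]
For $0<s\le1$, the set $(1-s)h_{opt}+s\Omega$ is open in $H$ and contained in $C$. So $(1-s)h_{opt}+sg$ lies in $\Omega\cap I$ and may be used in place of $g$. Letting $s\to0$ in the resulting bound gives
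\begin{equation}\label{upper}
\limsup_N\|h_{opt,N}\|_{H_N}\le\|h_{opt}\|_H .
\end{equation}

\emph{Step 2: convergence.}
For $\eta\ge0$, relax the feasible set of \eqref{P} to
\[
A_\eta:=\Big\{h\in H:\ \inf_{f\in C\cap I}\|h-f\|_E\le\eta\Big\}.
\]
These sets are convex because $C\cap I$ is convex, and closed in $H$ by \eqref{embed}. Since $C\cap I$ is closed in $E$, we have $\bigcap_{\eta>0}A_\eta=A_0=H\cap C\cap I$. Let $w_\eta$ be the element of least norm of $A_\eta$. By Lemma~\ref{nested} below, $w_\eta\to w_0=h_{opt}$ in $H$ as $\eta\to0$.

Put $u_N:=\rho_Nh_{opt,N}$ and $\eta_N:=\|h_{opt,N}-u_N\|_E$. By \eqref{lift}, \eqref{error} and \eqref{upper},
\[
\eta_N=\|\pi_Nu_N-u_N\|_E\le\varepsilon_N\|h_{opt,N}\|_{H_N}\longrightarrow0 .
\]
As $h_{opt,N}\in C\cap I$, we have $u_N\in A_{\eta_N}$, and \eqref{proj} yields
\[
\|u_N-w_{\eta_N}\|_H^2\le\|h_{opt,N}\|_{H_N}^2-\|w_{\eta_N}\|_H^2 .
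\]
Since $w_{\eta_N}\to h_{opt}$, the right-hand side has upper limit at most $0$ by \eqref{upper}. Hence $u_N\to h_{opt}$ in $H$, and
\[
\|h_{opt,N}-h_{opt}\|_E\le\eta_N+\kappa\|u_N-h_{opt}\|_H\longrightarrow0 .
\]

\emph{Step 3: the posterior mode.}
The set $\pi_N(\Omega)$ is open in $H_N$, because $\pi_Nh+v=\pi_N(h+\rho_Nv)$ and $\rho_N$ is an isometry. It is contained in $C$ by (H2). For large $N$ it contains $\pi_Ng_N\in I$, and $S(H_N)=\mathbb R^n$ since $\mathbb K_N$ is invertible. Proposition~\ref{mode}, with $V=H_N$, gives the remaining assertions.
\end{proof}

\paragraph{Comments}
The restriction to large $N$ is implicit in the statement in \cite{BGM16} and explicit in its proof. It cannot be removed: if the data are not collinear, then $H_1\cap I$ is empty.

No relation between the subdivisions for different $N$ was used. Of the hat functions we used only that they form a continuous nonnegative partition of unity, and that each equals $1$ at its own knot and vanishes at distance more than $\delta_N$ from it. The same proof therefore applies to tensor products of hat functions on $[0,1]^d$, with $\delta_N$ the largest diameter of a cell.

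\subsection{A technical lemma}

\begin{lem}\label{nested}
Let $(A_\eta)_{\eta\ge0}$ be nonempty closed convex subsets of a Hilbert space, nondecreasing in $\eta$, with $A_0=\bigcap_{\eta>0}A_\eta$. Then their elements of least norm satisfy $w_\eta\to w_0$ as $\eta\to0$.
\end{lem}

\begin{proof}
If $0\le\eta'\le\eta$, then $w_{\eta'}\in A_\eta$, so \eqref{proj} gives
\[
\|w_{\eta'}-w_\eta\|^2\le\|w_{\eta'}\|^2-\|w_\eta\|^2 .
\]
Thus, as $\eta\downarrow0$, the norm $\|w_\eta\|$ increases to a limit not exceeding $\|w_0\|$, and the same inequality shows that $(w_\eta)$ is Cauchy. Its limit belongs to every $A_\eta$ with $\eta>0$, hence to $A_0$, and has norm at most $\|w_0\|$. So the limit is $w_0$.
\end{proof}

\section{An explicit illustration}\label{example}

When the data points are knots, $\pi_Nh_{opt}$ is feasible for \eqref{PN}, so $\|h_{opt,N}\|_{H_N}\le\|h_{opt}\|_H$. The proof in \cite{BGM16} relies on this inequality. The following example shows that in general it can fail for every large $N$, which explains the form of \eqref{upper}.

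Take $K(x,x')=1+\min(x,x')$, for which $\|h\|_H^2=h(0)^2+\int_0^1h'^2$. Each $K(\cdot,t_{N,j})$ lies in $H_N$, so $\rho_Nv=v$ and the two norms agree on $H_N$. Impose the single value $f(1/3)=1$ and the constraint $C=\{f\in E: f\ge4/5\}$. Then (H2) holds, and the constant function $1$ shows that (H1) holds.

Use dyadic knots that include $1/4$, and let $t^-<1/3<t^+$ be the knots adjacent to $1/3$. Put
\[
\theta:=\frac{1/3-t^-}{t^+-t^-},\qquad
\psi_N:=\mathbf 1_{[0,t^-]}+\theta\,\mathbf 1_{(t^-,t^+]},\qquad
s_N:=\int_0^1\psi_N^2 .
\]
Then $s_N=t^-+\theta^2(t^+-t^-)$ lies in $(1/4,1/3)$. Every $v\in H_N\cap I$ satisfies $1-v(0)=\int_0^1v'\psi_N$. By the Cauchy-Schwarz inequality,
\[
\|v\|_{H_N}^2\ge v(0)^2+(1-v(0))^2/s_N,
\]
with equality when $v'$ is proportional to $\psi_N$. Since $s_N>1/4$, the right-hand side is increasing for $v(0)\ge4/5$. The same computation applies in $H$, with $\mathbf 1_{[0,1/3]}$ in place of $\psi_N$. Hence
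\[
h_{opt,N}(x)=\frac45+\frac1{5s_N}\int_0^x\psi_N,\qquad
h_{opt}(x)=\frac45+\frac35\min\Big(x,\frac13\Big).
\]
As $\delta_N\to0$, the first function converges uniformly to the second, although
\[
\|h_{opt,N}\|_{H_N}^2=\frac{16}{25}+\frac1{25s_N}>\frac{19}{25}=\|h_{opt}\|_H^2 .
\]

\section{Conclusion}

The constrained Kimeldorf-Wahba correspondence rests on two properties of the discrete mode, once it is carried into $H$ by kernel interpolation. It is almost feasible, by continuity of the kernel. Its norm is asymptotically at most the optimal one, by (H1) and (H2). The projection inequality turns these two properties into convergence.

\end{document}
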